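# How Minimal Is Minimally Informed LDA? The number of class statistics needed with unlabelled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heintz, Francart and Bertrand showed that unlabelled data and a single class average determine the projection vector of Linear Discriminant Analysis (LDA). In dimension $D$, this prior information consists of $D$ numbers. We determine how many numbers are needed, for arbitrary class distributions, if the within-class share of the projected variance may exceed its optimum by a factor $\kappa$. There is a sharp threshold at $\kappa=\pi/(\pi-2)$. Below it, at least $D-1$ scalar class averages are needed, even of adaptively chosen nonlinear features. Above it, a constant fraction can be dropped, and for large $\kappa$ the optimal number is $(1+o(1))D/\log_2\kappa$. If arbitrary continuous statistics are allowed, the optimal number is instead of order $1+D/\kappa$. The lower bounds already hold for balanced, homoscedastic and arbitrarily well separated classes.

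## I. Introduction

Fisher's LDA [2] is normally computed from labelled samples. The minimally informed LDA (MILDA) of Heintz, Francart and Bertrand [1] replaces the labels by one ground-truth statistic: a class average, the direction between the class averages, or the class covariances up to a scaling. It needs no model for the shape of the classes.

Each of these statistics has at least $D-1$ degrees of freedom. In this paper, we ask how many of them can be removed, and at what loss. The answer does not follow from counting dimensions, because labels take only two values. If the classes are well separated, the unlabelled data must form two tight clusters along the LDA direction, and this rules out most directions.

Several lines of work are close to this question. In learning from label proportions, a $D$-dimensional mean operator is sufficient for the exact minimisation of many losses [3], [4]. Blind methods need no prior statistic, but assume Gaussian classes [5], [6]. Active regression is distribution-free: $D$ labels give a factor $D+1$ in expectation [7], and $O(D/\varepsilon)$ labels give a factor $1+\varepsilon$ [8]. Coin weighing shows that few sums can identify an exactly binary vector [9]. To our knowledge, the distribution-free trade-off for fewer than $D$ statistics has not been determined.

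We obtain three results for deterministic schemes that may lose a factor $\kappa$.

- **MILDA is minimal, up to one number, below a loss of 4.40 dB.** For $\kappa<\pi/(\pi-2)$, at least $D-1$ class averages are needed. For every larger $\kappa$, a constant fraction is redundant.
- **Each class average is worth $\log_2\kappa$ dimensions.** For large $\kappa$, the optimal number is asymptotic to $D/\log_2\kappa$.
- **Each continuous statistic is worth about $\kappa$ dimensions.** With $D/n$ numbers, the best factor is thus exponential in $n$ for class averages, but linear in $n$ for continuous statistics.

The Borsuk–Ulam theorem and random projections are familiar tools for such width problems [10], [11]. Applied directly, a random projection yields only $O(D/\log\kappa)$ statistics (Lemma IV.1). The sharp threshold, the leading constant and the rate $D/\kappa$ each require a further construction.

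Section II states the main theorem and collects some tools. Section III proves the lower bounds, and Section IV constructs matching schemes. Section V comments on their cost, and Section VI lists open questions.

Vectors are bold, $|\cdot|$ is the Euclidean norm, and $\|h\|=(\mathbb E h^2)^{1/2}$ for a random variable $h$. The vector $\mathbf g$ is standard Gaussian. The letters $C,C'$ denote absolute constants whose values may change.

## II. The prior information needed for LDA

We first express the LDA objective as a least-squares error. We then define the two kinds of prior information, state the main theorem, and prove two auxiliary lemmas.

### A. Linear Discriminant Analysis

Let $\mathbf x\in\mathbb R^D$ have a distribution $P$ with finite, nonsingular covariance $\bar\Sigma$, and fix $q\in(0,1)$. A *labelling* is a function $\eta(\mathbf x)=\Pr(+\mid\mathbf x)$ with $\mathbb E\eta=q$. It defines class averages $\boldsymbol\mu_\pm$, class covariances $\Sigma_\pm$, and $\hat\Sigma=q\Sigma_++(1-q)\Sigma_-$. We call it *regular* if $\hat\Sigma$ is nonsingular.

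We measure a projection by its within-class share of the variance (Wilks' lambda):

$$
\Lambda(\mathbf w)=\frac{\mathbf w^\top\hat\Sigma\mathbf w}{\mathbf w^\top\bar\Sigma\mathbf w}=\frac1{1+J(\mathbf w)},\qquad
J(\mathbf w)=\frac{q(1-q)\,(\mathbf w^\top(\boldsymbol\mu_+-\boldsymbol\mu_-))^2}{\mathbf w^\top\hat\Sigma\mathbf w},
$$

with $\Lambda(\mathbf 0)=1$. The MILDA vector $\hat\Sigma^{-1}(\boldsymbol\mu_+-\boldsymbol\mu_-)$ attains the minimum $\Lambda^*$. We call $\mathbf w$ *$\kappa$-accurate* if $\Lambda(\mathbf w)\le\kappa\Lambda^*$. For well separated classes, $\kappa$ is approximately the loss in the Fisher ratio $J$.

Since $P$ will be known, we whiten the data so that $\mathbb E\mathbf x=\mathbf 0$ and $\bar\Sigma=I$. We code the label as $y=\gamma(1_+-q)$, where $1_+$ indicates the positive class and $\gamma=(q(1-q))^{-1/2}$. Then $\mathbb Ey=0$, $\|y\|=1$, and the two values of $y$ differ by $\gamma$. With $\mathbf a=\mathbb E[y\mathbf x]$, we have $\hat\Sigma=I-\mathbf a\mathbf a^\top$. Hence

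$$
\Lambda^*=1-|\mathbf a|^2,\qquad
\Lambda(\mathbf w)=\min_{t\in\mathbb R}\|y-t\,\mathbf w^\top\mathbf x\|^2\le\Lambda^*+|\mathbf w-\mathbf a|^2. \tag{1}
$$

When several labellings are compared, their labels are drawn independently given $\mathbf x$. The difference $h=y-y'$ then lies in $\{0,\pm\gamma\}$, and

$$
|\mathbf a-\mathbf a'|\le\|h\|,\qquad
\|h-(\mathbf a-\mathbf a')^\top\mathbf x\|\le\sqrt{1-|\mathbf a|^2}+\sqrt{1-|\mathbf a'|^2}. \tag{2}
$$

The first bound is Bessel's inequality $|\mathbb E[h\mathbf x]|\le\|h\|$.

Let $Z$ be the set of vectors $\mathbf a$ of all labellings, regular or not. It is compact, because the labellings form a weak-\* compact set. Write $Z_\varepsilon=\{\mathbf a\in Z:1-|\mathbf a|^2\le\varepsilon^2\}$.

### B. Counting class statistics

A scheme knows $P$ and $q$ exactly, which amounts to unlimited unlabelled data and one extra number. It must return a $\kappa$-accurate vector for every regular labelling.

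*1) Class averages.* The scheme chooses integrable features $\phi_1,\dots,\phi_m$ and is told $\mathbb E[\phi_j(\mathbf x)\mid+]$, or equivalently $\mathbb E[y\phi_j(\mathbf x)]$. Each such *query* may depend on earlier answers. A query is *linear* if $\phi_j$ is linear, in which case it returns a component of $\mathbf a$. Any entry of $\Sigma_\pm$ is determined by three queries.

*2) Continuous statistics.* The scheme chooses a map from regular labellings to $\mathbb R^m$ that is continuous in $L^1(P)$, and is told its value. Without continuity, one real number could encode everything.

Let $m_{\rm avg}(D,\kappa)$ and $m_{\rm cont}(D,\kappa)$ be the least $m$ for which such a scheme exists for every $P$ and $q$. MILDA shows that both are at most $D$.

**Theorem II.1.** *Let $D\ge2$ and $\kappa^*=\pi/(\pi-2)\approx2.752$.*

*(a) If $1\le\kappa<\kappa^*$, then $m_{\rm avg}\ge D-1$ and $m_{\rm cont}\ge D-1$.*

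*(b) If $\kappa>\kappa^*$, there is $c_\kappa>0$ such that $m_{\rm avg}\le(1-c_\kappa)D$ for all large $D$. Linear queries suffice.*

*(c) For all large $\kappa$ and all $D\ge D_0(\kappa)$,*

$$
m_{\rm avg}=\Big(1+O\Big(\frac{\log\log\kappa}{\log\kappa}\Big)\Big)\frac{D}{\log_2\kappa}.
$$

*(d) For all $\kappa\ge1$,*

$$
\frac{D-1}{\kappa}\le m_{\rm cont}\le C\Big(1+\frac D\kappa\Big).
$$

*For any fixed $p>0$, the lower bounds remain true if the scheme is promised that $q=1/2$, $\Sigma_+=\Sigma_-$ and $\Lambda^*\le p$.*

### C. Preliminaries

We use standard facts on Gaussian vectors and matrices from [12], including *Sudakov's inequality*. It states that a set $A$ with Gaussian width $W=\mathbb E\sup_{\mathbf v\in A}\mathbf g^\top\mathbf v$ can be partitioned into at most $\exp(CW^2/r^2)$ sets of diameter at most $r$.

The first lemma is an approximate form of the fact that a $D$-dimensional subspace contains at most $2^D$ sign vectors [13]. Its proof follows the entropy approach to Brascamp–Lieb inequalities [14], with the estimation argument of [16].

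**Lemma II.2.** *Let $V$ be a set of $k$ real numbers, and let $T>2$. Suppose that $\|\operatorname{dist}(\mathbf w^\top\mathbf x,V)\|\le\varepsilon$ for all $\mathbf w\in A\subset\mathbb R^D$, where $\varepsilon>0$. Then $A$ is covered by at most $(2k^D)^{1/(1-4/T^2)}$ balls of radius $T\varepsilon$ centred in $A$.*

*Proof.* It suffices to bound the size $N\ge2$ of a $T\varepsilon$-separated subset. Let $\mathbf w$ be uniform on this subset, and put $\mathbf z_t=\sqrt t\,\mathbf w+\mathbf g$ and $\tau=8\ln N/(T\varepsilon)^2$. Two applications of Jensen's inequality give

$$
H(\mathbf w\mid\mathbf z_\tau)\le\ln\mathbb E\Big(\sum_{\mathbf v}\sqrt{\Pr(\mathbf w=\mathbf v\mid\mathbf z_\tau)}\Big)^2
=\ln\Big(\frac1N\sum_{\mathbf v,\mathbf v'}e^{-\tau|\mathbf v-\mathbf v'|^2/8}\Big)\le\ln2.
$$

Thus $I(\mathbf w;\mathbf z_\tau)\ge\ln(N/2)$.

The I-MMSE formula [15] states that $I(\mathbf w;\mathbf z_\tau)=\frac12\int_0^\tau\operatorname{mmse}(\mathbf w\mid\mathbf z_t)\,dt$. Since $P$ is white,

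$$
\operatorname{mmse}(\mathbf w\mid\mathbf z_t)=\int\operatorname{mmse}(\mathbf x^\top\mathbf w\mid\mathbf z_t)\,dP(\mathbf x)
\le\int\operatorname{mmse}(\mathbf x^\top\mathbf w\mid\mathbf x^\top\mathbf z_t)\,dP(\mathbf x).
$$

Applying the formula again to each scalar channel gives

$$
I(\mathbf w;\mathbf z_\tau)\le\int|\mathbf x|^2\,I(\mathbf x^\top\mathbf w;\mathbf x^\top\mathbf z_\tau)\,dP(\mathbf x).
$$

For fixed $\mathbf x\ne\mathbf 0$, condition on the element of $V$ nearest to $\mathbf x^\top\mathbf w$. The capacity of the Gaussian channel then bounds the scalar information by

$$
\ln k+\frac{\tau}{2|\mathbf x|^2}\,\mathbb E_{\mathbf w}\operatorname{dist}(\mathbf x^\top\mathbf w,V)^2.
$$

Hence $\ln(N/2)\le D\ln k+\tau\varepsilon^2/2=D\ln k+(4/T^2)\ln N$. ∎

The second lemma is a Euclidean version of the list-decoding argument for random linear codes [17].

**Lemma II.3.** *Let $A\subset\mathbb R^n$ be a union of $N$ sets of diameter at most $r$. Let $1\le m\le n$ and $L\ge1$ be integers, and suppose that*

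$$
m\ln\Big(\frac{\delta}{30r}\sqrt{\frac mn}\Big)\ge\Big(1+\frac1L\Big)\ln N. \tag{3}
$$

*Then there is an $m\times n$ matrix $G$ such that every fibre $\{\mathbf v\in A:G\mathbf v=\mathbf t\}$ lies within distance $2\delta$ of an affine subspace of dimension less than $L$.*

*Proof.* Choose a representative from each set, and let $G$ have independent standard Gaussian entries. Call a sequence of representatives $\mathbf v_0,\dots,\mathbf v_L$ *spread* if each $\mathbf v_j$ with $j\ge1$ is more than $\delta$ from the affine hull of its predecessors.

For such a sequence, $G(\mathbf v_j-\mathbf v_0)$ has density at most $(2\pi\delta^2)^{-m/2}$ given the images of the earlier differences. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. The probability that some spread sequence has all $L$ images of norm at most $8r\sqrt n$ is therefore at most

$$
N^{L+1}\Big(\frac{8\sqrt e\,r}{\delta}\sqrt{\frac nm}\Big)^{mL}\le\Big(\frac{8\sqrt e}{30}\Big)^{mL}<\frac12.
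$$

Moreover, $\|G\|_{\rm op}\le4\sqrt n$ with probability at least $1/2$. Fix a $G$ that satisfies this bound and admits no such sequence.

Representatives of sets that meet the same fibre have images within $8r\sqrt n$ of each other, so they contain no spread sequence. By greedy selection, they all lie within $\delta$ of the affine hull of at most $L$ points. Finally, (3) implies $r\le\delta$. ∎

## III. Lower bounds

All three lower bounds use one construction. It contains an *anchor* with fixed labels, which is needed because $\mathbf w$ and $-\mathbf w$ are the same projection.

### A. A family of hard distributions

Let $d=D-1$ and $0<p\le1/2$. Let $\mathbf z\in\mathbb R^d$ have a symmetric distribution with covariance $I$, and let $f:\mathbb R^d\to[-1,1]$ be odd.

- With probability $1-p$, draw $y=\pm1$ uniformly and set $\mathbf x=(y/\sqrt{1-p},\mathbf 0)$.
- With probability $p$, set $\mathbf x=(0,\mathbf z/\sqrt p)$ and draw $y=\pm1$ with conditional mean $f(\mathbf z)$.

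The distribution of $\mathbf x$ is white and does not depend on $f$. Since $(\mathbf x,y)$ and $(-\mathbf x,-y)$ have the same distribution, $q=1/2$ and $\Sigma_+=\Sigma_-$. With $\mathbf b=\mathbb E[f(\mathbf z)\mathbf z]$,

$$
\mathbf a=(\sqrt{1-p},\sqrt p\,\mathbf b),\qquad\Lambda^*=p(1-|\mathbf b|^2). \tag{4}
$$

**Lemma III.1.** *If $|\mathbf b|<1$ and one vector is $\kappa$-accurate for both $f$ and $-f$, then $\kappa\ge1/(1-|\mathbf b|^2)$.*

*Proof.* For a unit vector $\mathbf w=(w_0,\mathbf w')$, the average of $(\mathbf a^\top\mathbf w)^2$ over the two labellings is

$$
(1-p)w_0^2+p(\mathbf b^\top\mathbf w')^2\le1-p.
$$

Thus $\Lambda(\mathbf w)\ge p$ for one of them, and the same is true for $\mathbf w=\mathbf 0$. Compare this with (4). ∎

### B. Below the threshold

*Proof of Theorem II.1(a).* Let $\mathbf z$ be standard Gaussian. For a unit vector $\mathbf u\in\mathbb R^d$, put $f_{\mathbf u}(\mathbf z)=\operatorname{sign}(\mathbf u^\top\mathbf z)$, so that $|\mathbf b|^2=2/\pi$. Suppose that $m\le d-1$.

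The Borsuk–Ulam theorem states that a continuous map from the sphere $S^{d-1}$ to $\mathbb R^m$ agrees at some antipodal pair. Any $m$ continuous statistics therefore agree on some pair $\pm f_{\mathbf u}$.

For an adaptive scheme, let $\phi_1,\dots,\phi_m$ be its queries when $f=0$. The map

$$
\mathbf u\mapsto\big(\mathbb E[f_{\mathbf u}(\mathbf z)\phi_j(0,\mathbf z/\sqrt p)]\big)_{j\le m}
$$

is continuous and odd, so it vanishes at some $\mathbf u$. Both $f_{\mathbf u}$ and $-f_{\mathbf u}$ then produce the same queries and answers as $f=0$.

In either case, Lemma III.1 gives $\kappa\ge1/(1-2/\pi)=\kappa^*$. ∎

### C. Class averages

In the rest of this section, $\mathbf z$ is uniform on the $2d$ points $\pm\sqrt d\,\mathbf e_i$, where the $\mathbf e_i$ form the standard basis. An odd $f$ is described by $\boldsymbol\theta\in[-1,1]^d$, with $\theta_i=f(\sqrt d\,\mathbf e_i)$. Then $\mathbf b=\boldsymbol\theta/\sqrt d$.

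We use Ball's theorem [18] that a central section of the unit cube with codimension $m$ has volume at most $2^{m/2}$. By the Brunn–Minkowski inequality, non-central sections obey the same bound.

*Proof of the lower bound in Theorem II.1(c).* We may assume $1\le m\le d/\log_2\kappa$. Put $\zeta=1/\log_2\kappa$ and $\beta=\zeta/(2\kappa)$, and let

$$
\Theta=\{\boldsymbol\theta:1-\beta<|\theta_i|<1\text{ for all }i\}.
$$

This is a union of $2^d$ cubes of side $\beta$, on which $0<\Lambda^*\le2p\beta$.

Every query is an affine function of $\boldsymbol\theta$. We may thus assume that the answers are $t_j=\mathbf v_j^\top\boldsymbol\theta$, for adaptively chosen orthonormal vectors $\mathbf v_j$.

Let $V_j$ be the $(d-j)$-dimensional volume of the part of $\Theta$ consistent with the first $j$ answers. Since $V_{j-1}=\int V_j\,dt_j$, some answer satisfies $V_j\ge\varphi(t_j)V_{j-1}$, where $\varphi$ is the $\mathcal N(0,d/m)$ density. Give such an answer at every step. The final section is nonempty, so $\sum_jt_j^2\le d$, and

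$$
V_m\ge(2\beta)^d(2\pi ed/m)^{-m/2}.
$$

Each small cube contributes at most $2^{m/2}\beta^{d-m}$. The final section therefore meets at least

$$
2^d\beta^m(4\pi ed/m)^{-m/2} \tag{5}
$$

of the small cubes.

The output $\mathbf w=(w_0,\dots,w_d)$ must satisfy $\Lambda(\mathbf w)\le p\zeta$ throughout this section. In the error $\|y-t\mathbf w^\top\mathbf x\|^2$ from (1), every $i\ge1$ with $tw_i\theta_i\le0$ contributes at least $p/d$. Hence the sign pattern of $\boldsymbol\theta$ lies within Hamming distance $\zeta d$ of one of two fixed patterns.

There are at most $2^{1+H_2(\zeta)d}$ such sign patterns, where $H_2$ is the binary entropy. Comparing with (5) gives

$$
\frac md\Big(\log_2\kappa+\log_2\frac{2\sqrt{4\pi e}}{\zeta}+\frac12\log_2\frac dm\Big)\ge1-H_2(\zeta)-\frac1d.
$$

Since $m/d\le\zeta$, this implies $(m/d)\log_2\kappa\ge1-O(\zeta\log(1/\zeta))-1/d$. ∎

### D. Continuous statistics

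*Proof of the lower bound in Theorem II.1(d).* Assume $m<d$. We use the map from the proof of the Hobby–Rice theorem in [19]. For a unit vector $\mathbf u\in\mathbb R^{m+1}$, divide $[0,d]$ into consecutive intervals of lengths $du_j^2$, and give the $j$th interval the value $\operatorname{sign}(u_j)$. Let $\theta_i(\mathbf u)$ be the integral of this step function over $[i-1,i]$.

The map $\boldsymbol\theta(\mathbf u)$ is continuous and odd, and at least $d-m$ of its coordinates equal $\pm1$. For $0<t<1$, the labellings $t\boldsymbol\theta(\mathbf u)$ are regular. By the Borsuk–Ulam theorem, two opposite ones have the same statistics. Lemma III.1 gives $\kappa(1-t^2(1-m/d))\ge1$. Letting $t\to1$ yields $m\ge d/\kappa$. ∎

## IV. LDA with fewer statistics

We now construct the matching schemes. None of them is given $\Lambda^*$ for free. We begin with a simple scheme, which the next two use to locate $\Lambda^*$ within a bounded factor.

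### A. Linear queries fixed in advance

**Lemma IV.1.** *For $\kappa\ge2$, a $\kappa$-accurate vector can be found from $C(1+D/\ln\kappa)$ non-adaptive linear queries.*

*Proof.* MILDA covers bounded $\kappa$, so write $\kappa=1+4K^2$ with $K$ large. Let $U$ consist of the differences $\mathbf u=\mathbf a-\mathbf a'$ of points in $Z$ with

$$
|\mathbf u|>K\big(\sqrt{1-|\mathbf a|^2}+\sqrt{1-|\mathbf a'|^2}\big).
$$

By (2), each $\mathbf u\in U$ comes with a variable $h\in\{0,\pm\gamma\}$ such that $h-\mathbf u^\top\mathbf x$ is uncorrelated with $\mathbf x$ and has norm at most $|\mathbf u|/K$.

Let $U_j=\{\mathbf u\in U:2^{-j}<|\mathbf u|\le2^{1-j}\}$. Lemma II.2, with $k=3$ and $T=4$, covers the directions $\mathbf u/|\mathbf u|$ in $U_j$ by $e^{CD}$ sets of diameter $32/K$.

Only few of the $U_j$ are nonempty. Indeed, if $\mathbf u\in U_j$ and $\mathbf u'\in U_{j'}$ with $j'\ge j+3$, then $|\mathbf u'|\le|\mathbf u|/4$. Since $hh'\le h'^2$,

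$$
\mathbf u^\top\mathbf u'\le\|h'\|^2+\frac{|\mathbf u||\mathbf u'|}{K^2}
\le\Big(\frac{1+K^{-2}}4+\frac1{K^2}\Big)|\mathbf u||\mathbf u'|<\frac12|\mathbf u||\mathbf u'|.
$$

The two directions are thus more than $1$ apart. The unit sphere contains at most $3^D$ such points, so at most $3^{D+1}$ of the $U_j$ are nonempty.

It follows that $A=\{\mathbf 0\}\cup\{\mathbf u/|\mathbf u|:\mathbf u\in U\}$ is covered by $e^{CD}$ sets of diameter $32/K$. Apply Lemma II.3 with $L=1$, $\delta=1/5$ and $m=\lceil C'D/\ln K\rceil$. Its fibres have diameter less than $1$, so $G\mathbf u\ne\mathbf 0$ on $U$.

Query $G\mathbf a$, and return a longest $\mathbf a'\in Z$ with $G\mathbf a'=G\mathbf a$. Then $|\mathbf a'|\ge|\mathbf a|$ and $\mathbf a-\mathbf a'\notin U$. Hence $|\mathbf a-\mathbf a'|^2\le4K^2\Lambda^*$, and (1) completes the proof. ∎

### B. Above the threshold

The best two-level quantiser of a standard Gaussian variable has mean squared error $1-2/\pi$ [20]. Equivalently, its correlation with any two-valued variable is at most $\sqrt{2/\pi}$. We show that every white distribution obeys a similar bound on a subspace of proportional dimension.

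For $\mathbf v\in\mathbb R^L$, define

$$
\Phi(\mathbf v)=\max_{\mathbf s}\frac{\operatorname{cov}_j(s_j,v_j)}{\sqrt{\operatorname{var}_j(s_j)}}.
$$

Here $j$ is uniform on $\{1,\dots,L\}$, and $\mathbf s$ ranges over the nonconstant vectors in $\{0,1\}^L$. This is a seminorm with $\Phi(\mathbf v)\le|\mathbf v|/\sqrt L$. Consequently, $\mathcal F(V)=\|\Phi(V^\top\mathbf x)\|$ is a seminorm on $D\times L$ matrices, with $\mathcal F(V)\le\|V\|_F/\sqrt L$.

**Lemma IV.2.** *For every $t\in(0,1)$, there are $L\ge t^{-2}$, $c>0$ and $D_0$ with the following property. For $D\ge D_0$ and any white $P$, there is a subspace $\mathcal E$ of dimension at least $cD$ such that*

$$
\mathcal F(V)\le\sqrt{2/\pi}+t
$$

*whenever $V$ has $L$ orthonormal columns in $\mathcal E$.*

*Proof.* Let $\Delta_L$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the empirical distribution of the entries of $\mathbf g\in\mathbb R^L$. An optimal coupling and the quantiser bound give $\Phi(\mathbf g)\le\sqrt{2/\pi}+\Delta_L$. Since $\mathbb E\Delta_L^2\to0$, we can fix $L\ge t^{-2}$ with $\|\Phi(\mathbf g)\|\le\sqrt{2/\pi}+t/4$.

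The rest follows Milman's proof of Dvoretzky's theorem [21]. Let $k=\lceil cD\rceil$, and let $\Gamma$ be a $D\times k$ matrix with independent $\mathcal N(0,1/D)$ entries. For a fixed $k\times L$ matrix $U$ with orthonormal columns,

$$
\mathbb E_\Gamma\,\mathcal F(\Gamma U)^2=\frac{\mathbb E|\mathbf x|^2}{D}\,\|\Phi(\mathbf g)\|^2=\|\Phi(\mathbf g)\|^2.
$$

By Gaussian concentration, $\mathcal F(\Gamma U)\le\sqrt{2/\pi}+t/2$ except with probability $e^{-DLt^2/32}$.

The matrices $U$ have a Frobenius net of mesh $t\sqrt L/4$ and size at most $(1+8/t)^{kL}$. For small $c$ and large $D$, some $\Gamma$ therefore satisfies the bound on the whole net and has all singular values within $t/4$ of $1$.

Let $\mathcal E$ be the range of this $\Gamma$, and let $O$ be its orthonormal polar factor. Every $V$ in the statement equals $OU$ for some $U$. For the nearest net point $U'$, we have $\|OU-\Gamma U'\|_F\le t\sqrt L/2$, which proves the lemma. ∎

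*Proof of Theorem II.1(b).* Since $\kappa>\kappa^*$, we can choose $t$ such that

$$
\rho=\frac{(\sqrt{2/\pi}+2t)^2}{1-1/\kappa}<1.
$$

Take $L$, $c$ and $\mathcal E$ from Lemma IV.2. Choose $\kappa_1$ so large that Lemma IV.1 uses at most $cD/2+C$ queries.

> **Algorithm 1: LDA from a partially known class average**
>
> 1. Find a $\kappa_1$-accurate vector $\mathbf w_0$ with Lemma IV.1.
> 2. Set $Q=\mathcal E^\perp+\operatorname{span}(\mathbf w_0)$. Query the orthogonal projection $\mathbf o$ of $\mathbf a$ on $Q$, and set $\lambda=1-|\mathbf o|^2$.
> 3. While some $\mathbf a'\in Z$ has projection $\mathbf o$ on $Q$ and $1-|\mathbf a'|^2<\lambda/\kappa$, add the direction $\mathbf v=(\mathbf a'-\mathbf o)/|\mathbf a'-\mathbf o|$ to $Q$, query $\mathbf v^\top\mathbf a$, and update $\mathbf o$ and $\lambda$.
> 4. Return $\mathbf o$.

We always have $\Lambda(\mathbf o)=\lambda$. The true vector $\mathbf a$ has projection $\mathbf o$, so $\lambda\le\kappa\Lambda^*$ when the loop stops. It remains to bound the number of iterations.

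Consider $L$ consecutive iterations. Let $\mathbf o,\lambda$ be the values at their start, and let $\lambda'$ be the value at their end. Denote the chosen vectors by $\mathbf a_j$, corresponding labels by $y_j$, and the queried directions by $\mathbf v_j$. These directions are orthonormal, lie in $\mathcal E$, and are orthogonal to $\mathbf o$. The loop condition gives

$$
\mathbf a_j^\top\mathbf v_j\ge\sqrt{(1-1/\kappa)\lambda'}. \tag{6}
$$

With bars denoting averages over $j$,

$$
\frac1L\sum_j\mathbf a_j^\top\mathbf v_j=\mathbb E\operatorname{cov}_j(y_j,\mathbf v_j^\top\mathbf x)+\bar{\mathbf a}^\top\bar{\mathbf v}. \tag{7}
$$

Since $\mathbf a_j^\top\mathbf o=|\mathbf o|^2$, we have $\|y_j-\mathbf o^\top\mathbf x\|^2=\lambda$ for each $j$. Hence $\mathbb E\operatorname{var}_j(y_j)\le\lambda$. All the $y_j$ take the same two values, so Lemma IV.2 and the Cauchy–Schwarz inequality bound the first term on the right of (7) by $(\sqrt{2/\pi}+t)\sqrt\lambda$.

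The second term equals $(\bar{\mathbf a}-\mathbf o)^\top\bar{\mathbf v}$, which is at most $\sqrt{\lambda/L}\le t\sqrt\lambda$. Together with (6), this gives $\lambda'\le\rho\lambda$.

Initially $\lambda\le\kappa_1\Lambda^*$, and always $\lambda\ge\Lambda^*>0$. The number of iterations is thus bounded in terms of $\kappa$ alone. In total, the scheme uses at most $(1-c/2)D+O_\kappa(1)$ queries. ∎

### C. The optimal number of class averages

Lemmas II.2 and II.3 compare the tolerated error in $\mathbf a$, about $\sqrt{\kappa\Lambda^*}$, with a covering radius of about $\sqrt{\Lambda^*}$. This ratio of $\sqrt\kappa$ would cost twice the optimal number of queries. Truncating the features raises the ratio to almost $\kappa$.

*Proof of the upper bound in Theorem II.1(c).* Write $\kappa=1+8K^2$ and $S=\lceil(\log_2\kappa)^2\rceil$. Lemma IV.1 gives a $2^{S-1}$-accurate vector $\mathbf w_0$, and one further query gives $\lambda=\Lambda(\mathbf w_0)$. This costs $C(1+D/S)$ queries.

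Put $\varepsilon_s^2=2^{-s}\lambda$ for $0\le s<S$. For one of these indices, $s=s^*$, we have $\varepsilon_s^2/2<\Lambda^*\le\varepsilon_s^2$.

*1) The features.* Let $\boldsymbol\chi(\mathbf x)\in\mathbb R^{SD}$ be the concatenation of the $S$ vectors

$$
\varepsilon_s\,\mathbf x\;1\{\varepsilon_s|\mathbf x|\le\gamma\sqrt D/K\}.
$$

Then $|\boldsymbol\chi|\le B=\gamma\sqrt{SD}/K$ and $\mathbb E|\boldsymbol\chi|^2\le2\lambda D$. For each labelling, put $\mathbf b=\mathbb E[y\boldsymbol\chi]$.

By Markov's inequality, the $s$th truncation removes probability at most $K^2\varepsilon_s^2/\gamma^2$. Bessel's inequality then gives, for any two labellings and any $s$,

$$
|\mathbf a-\mathbf a'|\le|\mathbf b-\mathbf b'|/\varepsilon_s+K\varepsilon_s. \tag{8}
$$

*2) A finer cover.* By Lemma II.2, $Z_{\varepsilon_s}$ is covered by $2^{(D+1)/(1-4/S^2)}$ balls of radius $S\varepsilon_s$. Fix one ball and a labelling $y^0$ for its centre. By (2), each labelling whose vector lies in this ball and in $Z_{\varepsilon_s}$ satisfies

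$$
\Pr(y\ne y^0)\le\nu=4S^2\varepsilon_s^2/\gamma^2.
$$

Apply Hölder's inequality with exponent $2S$ to $\mathbf g^\top(\mathbf b-\mathbf b^0)=\mathbb E[(y-y^0)\mathbf g^\top\boldsymbol\chi]$, and then average over $\mathbf g$. The vectors $\mathbf b$ of these labellings have Gaussian width at most

$$
\gamma\nu^{1-\frac1{2S}}\big((2S)^SB^{2S-2}\,2\lambda D\big)^{\frac1{2S}}
=\sqrt{2S}\,\gamma B\nu\Big(\frac{2\lambda D}{B^2\nu}\Big)^{\frac1{2S}}
\le\frac{12S^3\sqrt D\,\varepsilon_s^2}{K}.
$$

The last step uses $2\lambda D/(B^2\nu)\le2^SK^2\le4^S$. By Sudakov's inequality, these vectors are covered by $\exp(CD/S^2)$ sets of diameter $S^4\varepsilon_s^2/K$.

For large $D$, the set

$$
A=\bigcup_{s<S}\{\mathbf b/\varepsilon_s^2:\text{labellings with }\mathbf a\in Z_{\varepsilon_s}\}
$$

is therefore covered by $2^{(1+C/S^2)D}$ sets of diameter $r=S^4/K$.

*3) The queries.* Apply Lemma II.3 with $n=SD$, $L=S$ and $\delta=K/4$. Condition (3) holds for

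$$
m=\Big\lceil\frac{(1+C/S)D}{\log_2(\kappa/(CS^5))}\Big\rceil. \tag{9}
$$

Query the $m$ class averages $G\mathbf b$. For each $s$, the fibre of $A$ over $G\mathbf b/\varepsilon_s^2$ lies within $K/2$ of an affine subspace of dimension less than $S$. Query the components of $\mathbf b$ along each of these subspaces, using at most $S^2$ further queries. Any two labellings that fit all answers and have vectors in $Z_{\varepsilon_s}$ now satisfy $|\mathbf b-\mathbf b'|\le K\varepsilon_s^2$.

Take the largest $s$ for which such a labelling exists, and return its vector $\mathbf a'$. Then $s\ge s^*$, so both $\mathbf a$ and $\mathbf a'$ lie in $Z_{\varepsilon_{s^*}}$. By (8),

$$
|\mathbf a-\mathbf a'|^2\le4K^2\varepsilon_{s^*}^2\le8K^2\Lambda^*.
$$

The output is $\kappa$-accurate by (1). Adding $C(1+D/S)+S^2$ to (9) gives the stated number of queries. ∎

### D. Continuous statistics from self-training

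To reach $D/\kappa$, we contract $Z_\varepsilon$ before projecting it. We start at the true LDA vector and repeatedly refit it to its own soft pseudo-labels, while lowering the weight of points with high leverage. Leverage-based reweighting is used for matrix approximation in [22]. Here, the loss removed by reweighting bounds the total instability of the iteration.

**Lemma IV.3.** *Let $\varepsilon>0$, and let $n\ge1$ be an integer. There is a continuous map $\Psi:\mathbb R^D\to\mathbb R^D$ with the following properties.*

*(i) If $\mathbf a,\mathbf a'\in Z_\varepsilon$ and $|\Psi(\mathbf a)-\Psi(\mathbf a')|\le\varepsilon$, then $|\mathbf a-\mathbf a'|^2\le26n\varepsilon^2$.*

*(ii) The image $\Psi(Z_\varepsilon)$ is covered by $e^{CD}$ sets of diameter $8\varepsilon2^{-n}$, with $C$ independent of $n$.*

*Proof.* We define the iteration, derive two bounds from its loss, and use one for each property.

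*1) The weights.* Put $\tau=D\gamma^2/\varepsilon^2$ and $\omega_0=1$. Define recursively

$$
M_t=\mathbb E[\omega_t\mathbf x\mathbf x^\top],\qquad
\ell_t=\mathbf x^\top M_t^{-1}\mathbf x,\qquad
\omega_{t+1}=\frac{\omega_t}{1+\ell_t/\tau}.
$$

The weights are positive and do not depend on the labels, and $0\prec M_{t+1}\preceq M_t$. Write $|\mathbf u|_t^2=\mathbf u^\top M_t\mathbf u$. The identities $\omega_t-\omega_{t+1}=\omega_{t+1}\ell_t/\tau$ and $\mathbb E[\omega_t\ell_t]=D$ give

$$
\mathbb E[1-\omega_n]\le n\varepsilon^2/\gamma^2,\qquad\mathbb E[\omega_{t+1}\ell_t^2]\le\tau D. \tag{10}
$$

*2) The iteration.* Let $y_c$ be the midpoint of the two label values, and define

$$
R(s)=\begin{cases}\frac12(|s-y_c|-\gamma/2)^2,&|s-y_c|\ge\gamma/4,\\[2pt]
\gamma^2/16-\frac12(s-y_c)^2,&|s-y_c|\le\gamma/4.\end{cases}
$$

This function is continuously differentiable, with $R''\le1$ almost everywhere. It lies between zero and half the squared distance to the nearest label. It is at least $\gamma^2/128$ when $|s-y_c|\le3\gamma/8$.

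The pseudo-label $\psi(s)=s-R'(s)$ is $2$-Lipschitz and lies between the two label values. It equals the nearest label when $|s-y_c|\ge\gamma/4$.

Put $F_t(\mathbf w)=\mathbb E[\omega_tR(\mathbf w^\top\mathbf x)]$. Starting from $\mathbf w_0=\mathbf a$, iterate

$$
\begin{aligned}
\mathbf w_{t+1}&=\mathbf w_t-M_t^{-1}\nabla F_{t+1}(\mathbf w_t)\\
&=(I-M_t^{-1}M_{t+1})\mathbf w_t+M_t^{-1}\mathbb E[\omega_{t+1}\psi(\mathbf w_t^\top\mathbf x)\mathbf x].
\end{aligned} \tag{11}
$$

The map $\Psi(\mathbf a)=M_n^{1/2}\mathbf w_n$ is continuous.

*3) Two bounds along each trajectory.* Since $R''\le1$ and $M_{t+1}\preceq M_t$,

$$
F_{t+1}(\mathbf w_{t+1})\le F_{t+1}(\mathbf w_t)-\tfrac12|\mathbf w_{t+1}-\mathbf w_t|_t^2.
$$

Define the total leverage of the undecided points by

$$
k_t(\mathbf w)=\mathbb E\big[\omega_{t+1}\ell_t\,1\{|\mathbf w^\top\mathbf x-y_c|\le3\gamma/8\}\big].
$$

Reweighting lowers the loss by

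$$
F_t(\mathbf w)-F_{t+1}(\mathbf w)=\frac1\tau\mathbb E[\omega_{t+1}\ell_tR(\mathbf w^\top\mathbf x)]\ge\frac{\varepsilon^2}{128D}\,k_t(\mathbf w).
$$

For $\mathbf a\in Z_\varepsilon$, we have $F_0(\mathbf a)\le\varepsilon^2/2$. Summing the two decreases over $t$ gives

$$
\sum_t|\mathbf w_{t+1}-\mathbf w_t|_t^2\le\varepsilon^2,\qquad\sum_tk_t(\mathbf w_t)\le64D. \tag{12}
$$

*4) Property (i).* The first bound in (12) implies $|\mathbf w_n-\mathbf a|_n\le\sqrt n\,\varepsilon$. Under the hypothesis of (i), it follows that $|\mathbf a-\mathbf a'|_n\le(2\sqrt n+1)\varepsilon$. By (2), the difference $h=y-y'$ then satisfies $\|\sqrt{\omega_n}\,h\|\le5\sqrt n\,\varepsilon$. Using (10),

$$
|\mathbf a-\mathbf a'|^2\le\|h\|^2\le\mathbb E[\omega_nh^2]+\gamma^2\mathbb E[1-\omega_n]\le26n\varepsilon^2.
$$

*5) One step of the cover.* Let $X$ have $|\cdot|_t$-diameter at most $r$, and take any $\mathbf v\in X$. We claim that $X$ can be split into at most

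$$
\exp\big(C(k_t(\mathbf v)+Dr/\varepsilon)\big) \tag{13}
$$

parts whose images under (11) have $|\cdot|_{t+1}$-diameter at most $r/2$.

The eigenvalues $\sigma$ of $M_t^{-1/2}M_{t+1}M_t^{-1/2}$ lie in $(0,1]$. As a map from $|\cdot|_t$ to $|\cdot|_{t+1}$, the linear term of (11) has norm $\max_\sigma\sqrt\sigma(1-\sigma)<2/5$. It thus suffices to cover the values of the nonlinear term by sets of $|\cdot|_t$-diameter $r/10$.

After a translation and multiplication by $M_t^{1/2}$, these values are

$$
\mathbb E[\omega_{t+1}h_{\mathbf w}\tilde{\mathbf x}],\qquad
\tilde{\mathbf x}=M_t^{-1/2}\mathbf x,\qquad
h_{\mathbf w}=\psi(\mathbf w^\top\mathbf x)-\psi(\mathbf v^\top\mathbf x),
$$

for $\mathbf w\in X$. Note that $|\tilde{\mathbf x}|^2=\ell_t$. To bound the Gaussian width of this set, we split the expectation according to whether $|\mathbf v^\top\mathbf x-y_c|\le3\gamma/8$.

On this event, we use $\mathbb E[\omega_{t+1}h_{\mathbf w}^2]\le4r^2$. By the Cauchy–Schwarz inequality, its contribution to the width is at most $2r\sqrt{k_t(\mathbf v)}$.

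Off this event, $|h_{\mathbf w}|\le\gamma\,1\{|(\mathbf w-\mathbf v)^\top\mathbf x|\ge\gamma/8\}$. The indicator has $\omega_{t+1}$-weighted expectation at most $64r^2/\gamma^2$. By Hölder's inequality with exponent $4$ and (10), the contribution is at most

$$
\gamma\,(64r^2/\gamma^2)^{3/4}(3\tau D)^{1/4}\le Cr\sqrt{Dr/\varepsilon}.
$$

Sudakov's inequality now proves (13).

*6) Property (ii).* Lemma II.2 partitions $Z_\varepsilon$ into $e^{CD}$ cells of diameter $8\varepsilon$. We refine these cells recursively, so that the iterates $\mathbf w_t$ from each cell at depth $t$ have $|\cdot|_t$-diameter at most $r_t=8\varepsilon2^{-t}$. Each refinement uses as few parts as possible. Its number of parts therefore obeys (13) for every choice of $\mathbf v$ among those iterates.

Take a cell at depth $n$ and one point $\mathbf a$ in it. Evaluate (13) along the trajectory of this point. By (12), the product of the branching numbers above the cell is at most

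$$
e^{CD}\exp\Big(C\sum_{t<n}\big(k_t(\mathbf w_t)+8D2^{-t}\big)\Big)\le e^{C'D}.
$$

A walk that chooses a uniformly random child at each level reaches every leaf with probability at least $e^{-C'D}$. There are thus at most $e^{C'D}$ leaves. ∎

*Proof of the upper bound in Theorem II.1(d).* MILDA covers bounded $\kappa$, so we may assume that $n=\lfloor(\kappa-1)/104\rfloor$ is large.

Apply Lemma II.3 to $\Psi(Z_\varepsilon)\subset\mathbb R^D$, with $L=1$, $\delta=\varepsilon/4$ and $r=8\varepsilon2^{-n}$. Condition (3) holds for $m=\lceil C'D/n\rceil$, whatever the value of $\varepsilon$. We obtain a continuous map $T_\varepsilon=G\Psi$ into $\mathbb R^m$. By Lemma IV.3(i), its fibres in $Z_\varepsilon$ have squared diameter at most $26n\varepsilon^2$.

It remains to choose the scale continuously. For integers $j\ge0$, put $\varepsilon_j^2=2^{1-j}$ and $\sigma_j=\max(0,1-|j+\log_2\Lambda^*|)$. At least one $\sigma_j$ is positive, and at most one of each parity is positive. Use the $2m+1$ statistics

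$$
\Big(\Lambda^*,\ \sum_{j\text{ even}}\sigma_jT_{\varepsilon_j}(\mathbf a),\ \sum_{j\text{ odd}}\sigma_jT_{\varepsilon_j}(\mathbf a)\Big).
$$

They are continuous in $\mathbf a$ for $|\mathbf a|<1$, and $\mathbf a$ is continuous in the labelling.

These statistics determine $T_{\varepsilon_j}(\mathbf a)$ for some $j$ with $\Lambda^*\le\varepsilon_j^2\le4\Lambda^*$. Return any $\mathbf a'\in Z_{\varepsilon_j}$ with the same image. By (1),

$$
\Lambda(\mathbf a')\le(1+104n)\Lambda^*\le\kappa\Lambda^*.
$$

This completes the proof of Theorem II.1. ∎

## V. Computational cost

The lower bounds place no restriction on computation. The schemes of Section IV apply to any distribution with nonsingular covariance, including the empirical distribution of a finite dataset. However, each of them searches for a nearly unit vector in $Z$ that fits the available statistics. This search is not convex, and we do not claim a polynomial running time. MILDA keeps the practical advantage of a closed form.

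## VI. Conclusion & Future Work

We have determined how far the prior information of MILDA can be reduced without assumptions on the class distributions. If the tolerated factor is below $\pi/(\pi-2)$, at most one of its $D$ numbers can be saved. This threshold is sharp for class averages, whose optimal number then falls to $(1+o(1))D/\log_2\kappa$. Continuous statistics are more efficient, and order $1+D/\kappa$ of them are necessary and sufficient.

Our model uses exact statistics and requires success for every regular labelling. Noisy statistics, and randomised schemes that may occasionally fail, remain to be studied. We also do not know whether $\pi/(\pi-2)$ is the exact threshold for continuous statistics or for non-adaptive queries, or whether a polynomial-time scheme can attain the optimal rates.
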